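# Optimal Fixed-Budget Kernel Mean Estimation for Programs of Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study computations in which every random variable is stored as $n$ weighted points and is compressed again after each operation. Existing error bounds for such computations grow with the number of operations. We give a reduced set method whose error depends only on the depth $D$ of the program. It applies to all programs built from independent inputs, monotone operations and branches, in which each value is used once. No smoothness or compactness is assumed. The kernel mean embedding of the output is estimated at rate $\sqrt D/n$. Every tail probability above $e^{-L}$ is estimated with *relative* error $O(\sqrt D\,L/n)$. At fixed $L$, an operation costs $O(n^{4/3})$ function evaluations.

We also prove lower bounds for arbitrary representations with $n$ words of storage. For large $n$ the rate is optimal jointly in $n$, $D$ and $L$, and the exponent $4/3$ is optimal too. Every deterministic method fails at depth $O(\log n)$. Once products of signed values are allowed, no method beats Monte Carlo uniformly in the size of the program.

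## 1 Introduction

A library for computing with random variables should behave like floating-point arithmetic. Each value occupies a fixed amount of memory, each operation rounds its result without knowing how it will be used, and the final answer is still accurate.

Monte Carlo is such a library. With $n$ samples per variable, its error is of order $n^{-1/2}$ however large the program is. But this rate is slow, and events of probability below $1/n$ are usually missed. A carefully chosen set of $n$ points represents a single distribution much better. The difficulty is that its rounding errors may accumulate.

Schölkopf et al. (2015) proposed to build the library on kernel mean embeddings (KMEs), with reduced set methods doing the rounding. Simon-Gabriel et al. (2016) proved that consistency survives the application of one continuous function, and gave rates under smoothness assumptions. Their motivation was to run whole programs within a fixed storage budget. This leaves open how accurately that can be done, and whether it can improve on Monte Carlo once programs are large.

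This paper answers both questions for real-valued programs that use each value once. We first describe the setting, the method and earlier work. Section 2 states the upper and lower bounds. Section 3 proves the composition principle behind the upper bounds, and Section 4 discusses what remains open. The remaining proofs are in the appendices.

### 1.1 Background on programs and kernel mean embeddings

A *program* is a finite rooted tree. Each node has a range, which is an interval or a finite subset of $\mathbb R$, and is of one of three kinds.

- An *input* is a leaf labelled by a probability law. Different inputs are independent.
- A *gate* applies a Borel function to its one or two children.
- A *branch* returns "if $B$ then $X$ else $Y$" for three children, where $B$ has range $\{0,1\}$.

We write $Z$ for the output, $T$ for the number of nodes, and $D$ for the depth, that is, the number of nodes on a longest path from the root to a leaf. The size $T$ may be exponential in $D$.

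A function is *monotone* if it is nondecreasing or nonincreasing in each argument, with a direction that does not depend on the other argument. A program is monotone if all its gates are. Examples are $x\pm y$, $\max$, $\min$, comparisons, rounding, $\exp$, $\log$, products and ratios of positive values, and $x^y$ for $x\ge1$, $y\ge0$. Gates may be discontinuous, and the input laws are arbitrary.

For a bounded kernel $k$ and a weighted sample $\hat P=\sum_i w_i\delta_{z_i}$, the KME of $Z$ and its estimator are
$$
\mu_Z=\mathbb E\,k(Z,\cdot),\qquad \hat\mu_Z=\sum_i w_i\,k(z_i,\cdot).
$$
We write $Pg=\int g\,dP$, $f_\#P$ for an image measure, and $\|\cdot\|_q$ for the $L^q$ norm. The letters $C,c$ denote positive absolute constants.

### 1.2 Reduced set methods

Earlier analyses add up the errors made at the nodes. For trees of sums and maxima, Cohen et al. (2019) obtain Kolmogorov errors that are additive over the reductions, and show that this is tight for their method. Hallqvist Elias et al. (2026) treat Lipschitz computational graphs, where values may also be reused. Their Wasserstein bound is a sum over all paths from inputs to the output. Rounding can also give relative errors for tails of sums, with a budget polynomial in $T$ (Gopalan et al., 2011).

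Our method is stratified sampling with particular strata. Fix a budget $n$ and a tail parameter $L\ge1$, and put $\Lambda=4L$. Let $\Pi_m$ be the partition of $(0,1)$ cut at the points
$$
e^{-\Lambda}(j/m)^2\quad\text{and}\quad e^{-\Lambda(j/m)^2},\qquad j=0,\dots,m,
$$
and at their reflections about $1/2$. It has at most $4m$ cells. For a law $P$ with quantile function $F^{-1}$, let
$$
S_mP=\sum_{I\in\Pi_m}|I|\,\delta_{F^{-1}(U_I)},
$$
where the $U_I$ are independent and uniform on their cells. For a product law, $S_m(P\otimes Q)$ likewise draws one independent uniform point in each rectangle $I\times J$, applies the two quantile functions, and assigns the weight $|I||J|$.

Set $m=\lfloor n/4\rfloor$ and $\ell=\lceil(12\Lambda m^2)^{1/3}\rceil$. We evaluate the program from the leaves upwards, with fresh randomness at every step.

| Node | Stored expansion |
|---|---|
| input with law $P$ | $S_mP$ |
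| $f(X)$ | $f_\#\hat P_X$ |
| $f(X,Y)$ | $S_m\,f_\#\,S_\ell(\hat P_X\otimes\hat P_Y)$ |
| if $B$ then $X$ else $Y$ | $S_m\big(\hat P_B\{1\}\,\hat P_X+\hat P_B\{0\}\,\hat P_Y\big)$ |

Each stored expansion has at most $n$ points, with fixed positive weights. A binary gate costs $O(L^{2/3}n^{4/3})$ evaluations of $f$ and one sort. By independence and multilinearity, the expansion $\hat P$ at the root is an unbiased estimator of the law of $Z$. The method does not refer to the kernel, so one run serves all kernels.

### 1.3 Illustration with a sum of many random variables

Consider a sum of $T$ independent variables with arbitrary laws, added along a balanced tree. The following numbers of points per variable suffice, up to constants, for root mean squared error $\varepsilon$ at any given threshold.

| Method | Absolute error | Relative error at tail probability $p\le1/2$ |
|---|---|---|
| Deterministic trimming | $T/\varepsilon$ | |
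| Monte Carlo | $1/\varepsilon^2$ | $1/(p\varepsilon^2)$ |
| This paper | $\sqrt{\log T}/\varepsilon$ | $\sqrt{\log T}\,\log(1/p)/\varepsilon$ |

For absolute error, the total work is $T\varepsilon^{-4/3}$ up to logarithms, against $T\varepsilon^{-2}$ for Monte Carlo.

The choice of strata matters. Suppose the summands are Bernoulli variables with mean $1/T$, and $T\gg n$. With $n$ equal strata, the number of inputs whose value $1$ is sampled at all is roughly Poisson with mean $n$. This already causes an error of order $n^{-1/2}$.

### 1.4 Other related methods

Stratified resampling of sorted particles goes back to Kitagawa (1996), and L'Ecuyer et al. (2008) analyse a related method for monotone Markov chains. The rate $1/n$ for a single bounded monotone integrand is known (see Basak et al., 2022). Particles have been combined along trees by Lindsten et al. (2017) and through product measures by Kuntz et al. (2022). Cells that shrink towards the tails appear in the quantile summaries of Dunning and Ertl (2019) and Cormode et al. (2023), where the operation is the merging of data sets.

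Our composition argument adapts the classical tensorisation of hypercontractive inequalities (Bonami, 1970; Beckner, 1975). The new ingredient is that the above strata are hypercontractive on monotone functions, with an exponent that differs from $1$ by only $O(L/n^2)$. The lower bounds use the augmented indexing argument (Miltersen et al., 1998). One of them is modelled on the $t^{1/4}$ fluctuations of random walks in a space-time random environment (Balázs et al., 2006).

## 2 Main results

In Sections 2.1 and 2.2, $\hat P$ is the output of the method of Section 1.2 on a monotone program of depth at most $D$ and of arbitrary size.

### 2.1 A moment inequality

**Theorem 1.** *Let $q\ge2$ and $n\ge120\,qL$, and suppose that $\delta:=4000\,qDL/n^2\le1/2$. For every positive monotone $g$ with $\sup g\le e^{2L}\inf g$,*
$$
\|\hat Pg\|_q\le\|g(Z)\|_{1/(1-\delta)} .
$$

The estimator $\hat Pg$ has mean $\|g(Z)\|_1$. The theorem says that its $q$-norm is only slightly larger, which forces it to concentrate. The proof is in Section 3. We have not tried to optimise the constants.

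### 2.2 Finite sample guarantees

For a half-line $A$, write $p=\Pr(Z\in A)$ and $\hat p=\hat P(A)$. Let $F$ and $\hat F$ be the distribution functions of $Z$ and $\hat P$.

**Theorem 2.** *Suppose that $n\ge240\sqrt D\,L$.*

*(i) For every half-line with $p\ge e^{-L}$,*
$$
\mathbb E\Big(\frac{\hat p}{p}-1\Big)^2\le\frac{C\,DL\log(1/p)}{n^2}.
$$

*(ii) For every half-line, $\mathbb E(\hat p-p)^2\le C\,DL\,p(1-p)/n^2$.*

*(iii) Let $k(z,z')=\int e^{i\xi(z-z')}s(\xi)\,d\xi$ with $B_k:=\sup_\xi\xi^2s(\xi)<\infty$. If $Z'$ is an independent copy of $Z$, then*
$$
\mathbb E\,\|\hat\mu_Z-\mu_Z\|_k^2\le\frac{C\,B_k\,DL\;\mathbb E|Z-Z'|}{n^2}.
$$

*(iv) If $L=1$, then $\mathbb E\sup_t|\hat F(t)-F(t)|\le C\big(\sqrt{D\log n}+\log n\big)/n$.*

Monte Carlo with $N$ samples has variance $p(1-p)/N$. By (ii) with $L=1$, our $n$ points are therefore worth order $n^2/D$ independent runs of the whole program, at every threshold. By (i), the budget needed for a rare event grows like $\log(1/p)$ rather than $1/p$.

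Part (iii) covers Gaussian and Laplacian kernels, and Matérn kernels of Sobolev order at least one. If the inputs are empirical measures of size $N$, then $\mu_Z$ is the U-statistic estimator of Schölkopf et al. (2015), whose number of terms is exponential in the number of inputs. When $\mathbb E|Z-Z'|$ stays bounded, $n\gg\sqrt{DN}$ points reproduce it within $o(N^{-1/2})$.

*Proof sketch.* Applying Theorem 1 to $g=p+\mathbf 1_A$ gives (i). Part (ii) follows by passing to complements, and (iii) by integrating (ii) over thresholds. Part (iv) uses large $q$. Details are in Appendix B. ∎

### 2.3 Lower bounds

We compare with all representations, not only weighted samples. A *scheme with $n$ words* of $w$ bits attaches a string of $nw$ bits to each node. This string may be any function of the node's law or gate, the strings of its children, the shape of the tree, the node's position, and a shared random seed. From the string at the root, the seed and a threshold $\tau$, the scheme estimates $p=\Pr(Z>\tau)$. Time and scratch space are unlimited. Below, *error* means root mean squared error.

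**Theorem 3.** *Let $D\ge4$, $T\ge6$ and $L\ge1$. Every scheme with $n$ words, of any length $w$, satisfies the following.*

*(i) If $n\ge2^{D+1}L$, there are a monotone program of depth at most $D$ and a threshold with $p\ge e^{-L}$ for which the relative error is at least*
$$
c\,\sqrt D\,L/n .
$$
*Moreover, for each $\epsilon>0$ there are $\alpha,c_\epsilon>0$, depending only on $\epsilon$, such that the lower bound $c_\epsilon D^{1/2-\epsilon}L/n$ holds as soon as $n\ge D^\alpha L$.*

*(ii) For some monotone program of depth at most $D$ and some threshold, the error is at least $c\min(D^{1/4}/n,\ n^{-1/2})$.*

*(iii) If multiplication on $\{-1,0,1\}$ is allowed besides monotone gates, then for some program with at most $T$ nodes and depth $O(\log T)$, and some threshold, the error is at least $c\min(\sqrt T/n,\ n^{-1/2})$.*

*(iv) If the scheme is deterministic, its error is at least $7/16$ for some monotone program of depth $O(\log(n+1))$ and some threshold.*

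**Proposition 4.** *Suppose a randomised algorithm evaluates a monotone gate $f$ at most $N$ times and then estimates the distribution function of $f(X,Y)$. For some $f$, some known laws of $X,Y$ and some threshold, its error is at least $cN^{-3/4}$.*

The hard programs take integer values with $O(w+\log(n+D))$ bits. For $w\ge\log(n+D)$, our method is thus a scheme with $O(n)$ words on them, and Theorem 3(i) matches Theorem 2(i) up to a constant. Proposition 4 shows that accuracy $1/n$ requires order $n^{4/3}$ evaluations.

The rate $\sqrt D/n$ for KMEs is optimal in the same range. Indeed, append the gate $\mathbf 1\{z>\tau\}$. The embedding becomes $k(0,\cdot)+p\,(k(1,\cdot)-k(0,\cdot))$, and projecting any estimate of it onto this line gives an estimate of $p$.

Part (iii) is sharp as well (Appendix C.4). Parts (ii) and (iii) show that neither the restriction on depth nor monotonicity can be dropped if one wants to beat Monte Carlo. Part (iv) applies in particular to reduced sets chosen by deterministically minimising the kernel distance and stored in finite precision.

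*Proof sketch.* We build a pair of monotone gates. The first writes more information into a distribution than $n$ words can hold, and the second reads an unpredictable part of it. The errors caused by different pairs are orthogonal. It remains to arrange that many pairs influence the output. See Appendix C. ∎

## 3 Functions of Multiple Arguments

The usual bound on the kernel distance for a product of two estimates is a weighted sum of their errors (Simon-Gabriel et al., 2016, Lemma 3). Iterating it gives one term per node. We instead use a notion of accuracy for which products cost nothing.

Fix $q\ge2$, and write $\operatorname{osc}G=\log(\sup G/\inf G)$ for $G>0$. For $1\le\rho\le q$, call a random probability measure $\hat P$ *$\rho$-accurate* for $P$ if
$$
\|\hat PG\|_q\le(PG^\rho)^{1/\rho}\quad\text{for all monotone Borel }G>0\text{ with }\rho\operatorname{osc}G\le\Lambda .
$$
The law $P$ is $1$-accurate for itself, and the property becomes weaker as $\rho$ grows. It is preserved by monotone gates, because $g\circ f$ is monotone whenever $f$ and $g$ are.

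**Lemma 5.** *Let $\hat P_X,\hat P_Y,\hat P_B$ be independent and $\rho$-accurate for $P_X,P_Y,P_B$, with $B\in\{0,1\}$. Then $\hat P_X\otimes\hat P_Y$ is $\rho$-accurate for $P_X\otimes P_Y$, and $\hat P_B\{1\}\hat P_X+\hat P_B\{0\}\hat P_Y$ is $\rho$-accurate for the corresponding true mixture.*

*Proof.* Given an admissible $G$, put $H(x)=\hat P_YG(x,\cdot)$. This random function is monotone, is independent of $\hat P_X$, and has $\operatorname{osc}H\le\operatorname{osc}G$. Use the accuracy of $\hat P_X$ conditionally on $H$, then Minkowski's inequality in $L^{q/\rho}$, and then the accuracy of $\hat P_Y$:
$$
\|\hat P_XH\|_q^\rho\le\Big\|\int H^\rho\,dP_X\Big\|_{q/\rho}\le\int\|H(x)\|_q^\rho\,dP_X(x)\le(P_X\otimes P_Y)G^\rho .
$$
For the mixture, run the same argument with $\hat P_B$ in place of $\hat P_X$, and with $H(1)=\hat P_XG$, $H(0)=\hat P_YG$. Every function on $\{0,1\}$ is monotone. ∎

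Only sampling loses accuracy. The next lemma, proved in Appendix A, bounds the loss.

**Lemma 6.** *Let $m\ge6q\Lambda$, $\ell^3\ge12\Lambda m^2$, $\gamma=20\Lambda/m^2$ and $r=1/(1-q\gamma)$. For all laws $P,Q$ on $\mathbb R$, the measure $S_mP$ is $r$-accurate for $P$, and $S_\ell(P\otimes Q)$ is $r$-accurate for $P\otimes Q$.*

### 3.1 Application to Theorem 1

*Proof of Theorem 1.* The hypotheses give $m\ge n/5\ge6q\Lambda$ and $2Dq\gamma\le\delta$. Hence $r^{2D}\le1/(1-\delta)\le2$.

Suppose $\hat P$ is $\rho$-accurate for $P$, with $r\rho\le2$, and let $S$ be either sampling step. Take a monotone $G$ with $r\rho\operatorname{osc}G\le\Lambda$. Apply Lemma 6 conditionally on $\hat P$, and then the accuracy of $\hat P$ to $G^r$:
$$
\|(S\hat P)G\|_q\le\|\hat PG^r\|_{q/r}^{1/r}\le\|\hat PG^r\|_q^{1/r}\le(PG^{r\rho})^{1/(r\rho)} .
$$
So $S\hat P$ is $r\rho$-accurate.

The expansions at the children of a node are independent, and each node samples at most twice. By Lemma 5 and induction, the expansion at the root of a subtree of depth $j$ is $r^{2j}$-accurate. The output is therefore $\rho$-accurate for $\rho=1/(1-\delta)$. Finally, $\operatorname{osc}g\le2L$ implies $\rho\operatorname{osc}g\le\Lambda$. ∎

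## 4 Conclusion and future work

Monotone programs of any size can be evaluated on random variables with a fixed budget per variable. Up to the dependence on depth, the storage is quadratically smaller than for Monte Carlo, and exponentially smaller for rare events. Randomised rounding and monotonicity are both necessary for this.

Two questions remain. When $D$ is a fixed power of $n$ below $n^2$, our bounds do not determine the exact exponent of the error. Also, a reused value creates dependent variables whose joint law must be stored. Our upper bounds do not cover this case, and it would be useful to know which families of joint laws admit an analogue of Lemma 6.

## A Detailed Proof of Lemma 6

For a function $g$ on $(0,1)$, let $V(g)=\sum_{I\in\Pi_m}|I|^2\operatorname{Var}_I(g)$, where $\operatorname{Var}_I$ refers to the uniform law on $I$. This is the variance of the stratified estimate of $\int g$. For $g>0$, let $\operatorname{Ent}(g)=\int g\log(g/\!\int g)$.

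### A.1 Variance is controlled by entropy

**Lemma 7.** *Let $m\ge12\Lambda$, and let $g>0$ be monotone with $\operatorname{osc}g\le\Lambda$. Then*
$$
V(g)\le\frac{20\Lambda}{m^2}\Big(\int g\Big)\operatorname{Ent}(g),\qquad |I|\,g(u)\le\frac{3\Lambda}{m}\int g\quad(u\in I\in\Pi_m).
$$

*Proof.* By scaling and symmetry, assume that $\int g=1$ and that $g$ is nonincreasing. With $\eta=e^{-\Lambda}$, we have $g(u)\le\min(1/u,1/\eta)$. Refining a partition can only decrease the two left-hand sides, so we may discard the reflected cut points.

**Step 1: The cells.** The $j$-th cell below $\eta$ has right end $\eta j^2/m^2$ and length $\eta(2j-1)/m^2\le2\eta/m$. The cells above $\eta$ are $I=(e^{-t},e^{-s}]$, with $s=\Lambda(j-1)^2/m^2$ and $t=\Lambda j^2/m^2$. For these, and for $u\in I$,
$$
t-s\le\frac{2\Lambda}m\le\frac16,\qquad |I|\le e^{-s}(t-s)\le e^{1/6}u\,(t-s),
$$
$$
(t-s)^2\le\frac{\Lambda}{m^2}\min\{4t,\ 9\max(1,s)\}.
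$$
The second assertion of the lemma follows.

For $u\in I=(a,b]$, put $\omega(u)=(u-a)(b-u)$. It is bounded by each of $u|I|^2/b$, $|I|^2/4$ and $(1-u)|I|^2/(1-a)$. These three bounds give, respectively,
$$
\omega(u)\le\frac{4\eta u}{m^2}\quad(u\le\eta),\qquad \omega(u)\le\frac{4\Lambda}{m^2}u^2\max\Big(1,\log\frac1u\Big)\quad(u>\eta),\tag{1}
$$
$$
\omega(u)\le\frac{5\Lambda}{m^2}(1-u)\quad\text{for all }u.\tag{2}
$$
For (2) on the upper cells we used $t/(1-e^{-t})\le e^t$. On the lower cells, $|I|^2/(1-a)\le1/m^2$.

**Step 2: Level sets.** Let $h\ge0$ be bounded and monotone. Let $u(y)$ be the length of $\{h>y\}$, and let $\alpha_I(y)$ be the fraction of $I$ that this set covers. Since $h=\int_0^\infty\mathbf 1\{h>y\}\,dy$,
$$
\operatorname{Var}_I(h)=2\iint_{0<y'<y}\alpha_I(y)\big(1-\alpha_I(y')\big)\,dy'dy\le2\int_0^\infty y\,\alpha_I(y)\big(1-\alpha_I(y)\big)\,dy .
$$
For each $y$, at most one cell is partly covered. Therefore $V(h)\le2\int y\,\omega(u(y))\,dy$ if $h$ is nonincreasing, and $V(h)\le2\int y\,\omega(1-u(y))\,dy$ if $h$ is nondecreasing.

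**Step 3: The two parts of $g$.** Let $\phi(x)=x\log x-x+1$, so that $\operatorname{Ent}(g)=\int\phi(g)$.

First take $h=(g-1)_+$. If $u=u(y)>0$, then $1+y\le\min(1/u,1/\eta)$. The function $y/\log(1+y)$ is increasing and at most $1+y$. Hence it is at most $1/\eta$, and also at most
$$
\frac{1-u}{u\log(1/u)}\le\frac1{u\max(1,\log(1/u))}.
$$
By (1), $y\,\omega(u)\le4\Lambda m^{-2}\,u\log(1+y)$. Thus
$$
V\big((g-1)_+\big)\le\frac{8\Lambda}{m^2}\int_0^\infty u(y)\log(1+y)\,dy=\frac{8\Lambda}{m^2}\int_{\{g>1\}}\phi(g).
$$
Next take $h=(1-g)_+$. By (2) and the inequality $\phi(1-y)\ge y^2/2$,
$$
V\big((1-g)_+\big)\le\frac{5\Lambda}{m^2}\int h^2\le\frac{10\Lambda}{m^2}\int_{\{g<1\}}\phi(g).
$$
Since $V(g)$ is at most twice the sum of these two quantities, the lemma follows. ∎

### A.2 Proof of Lemma 6

After composing with quantile functions and rescaling, we may assume that $G$ is monotone on $(0,1)$ or $(0,1)^2$, with $\int G=1$ and $\operatorname{osc}G\le\Lambda$. Its stratified estimate $W$ has mean $1$ and is a sum of independent nonnegative terms. We claim that
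$$
\operatorname{Var}W\le\gamma\operatorname{Ent}(G),\qquad\text{and each term is at most }3\Lambda/m\le1/q.\tag{3}
$$

In one dimension this is Lemma 7. In two dimensions, $m\ge12\Lambda$ implies $\ell\ge12\Lambda$ and $\ell^2\ge12\Lambda m$. So Lemma 7 applies to $\Pi_\ell$. Using its second assertion in each variable bounds every term by $(3\Lambda/\ell)^2\le3\Lambda/m$.

By the Efron–Stein inequality on each rectangle, $\operatorname{Var}W$ is at most
$$
\sum_{J\in\Pi_\ell}|J|\int_JV\big(G(\cdot,v)\big)\,dv
$$
plus the symmetric expression, where $V$ now refers to $\Pi_\ell$. The marginal $\bar G(v)=\int G(u,v)\,du$ is monotone, with $\operatorname{osc}\bar G\le\Lambda$. Lemma 7 therefore bounds the display by
$$
\frac{20\Lambda}{\ell^2}\sum_J\int_J|J|\,\bar G(v)\operatorname{Ent}\big(G(\cdot,v)\big)\,dv\le\frac{60\Lambda^2}{\ell^3}\int_0^1\operatorname{Ent}\big(G(\cdot,v)\big)\,dv .
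$$
The last integral equals $\operatorname{Ent}(G)-\operatorname{Ent}(\bar G)\le\operatorname{Ent}(G)$. Since $120\Lambda^2/\ell^3\le\gamma$, this proves (3).

Now use $e^y\le1+y+y^2$, valid for $y\le1$, on each centred term:
$$
\mathbb EW^q\le\mathbb Ee^{q(W-1)}\le\exp(q^2\operatorname{Var}W).
$$
Hence $\|W\|_q\le\exp\big((1-1/r)\operatorname{Ent}(G)\big)$. Jensen's inequality for the probability density $G$ gives $\int G^r\ge\exp\big((r-1)\operatorname{Ent}(G)\big)$. So $\|W\|_q\le\|G\|_r$. ∎

## B Detailed Proof of Theorem 2

**(i)** Theorem 1 applies with $q=2$ and $\delta=8000DL/n^2\le1/(2L)$. The function $g=p+\mathbf 1_A$ has $\operatorname{osc}g\le\log(1+e^L)\le2L$. By unbiasedness, Theorem 1 and the triangle inequality,
$$
4p^2+\operatorname{Var}\hat p=\|p+\hat p\|_2^2\le(p+p^{1-\delta})^2 .
$$
With $x=\delta\log(1/p)\le1$, this gives $\operatorname{Var}(\hat p)/p^2\le(1+e^x)^2-4\le10x$.

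**(ii)** Replacing $A$ by its complement, we may assume $p\ge1/2$. Apply (i) and the inequality $p\log(1/p)\le1-p$.

**(iii)** We may assume $\mathbb E|Z|<\infty$, since otherwise the bound is infinite. The characteristic functions of $\hat P$ and $Z$ differ by $-i\xi\int e^{i\xi t}(\hat F-F)(t)\,dt$. Plancherel's theorem gives $\|\hat\mu_Z-\mu_Z\|_k^2\le2\pi B_k\int(\hat F-F)^2$. Take expectations, and use (ii) and $\int F(1-F)=\frac12\mathbb E|Z-Z'|$.

**(iv)** Put $\epsilon=(\sqrt{D\log n}+\log n)/n$. We may assume $\epsilon\le1/240$. Take $q=(\log n)/(120\epsilon)$. Then $\log(4n)\le q\le n/120$, and Theorem 1 applies with $\delta\le34\epsilon$.

Since $p^{1-\delta}\le p+\delta$, the ratio $R_A=(1+\hat p)/(1+p+\delta)$ satisfies $\|R_A\|_q\le1$. Consider the open and closed half-lines, in both directions, that end at the $j/n$-quantiles of $Z$ for $0<j<n$. There are fewer than $4n$ of them. Let $R$ be the maximum of $1$ and their ratios. Monotonicity of $F$ and $\hat F$ gives
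$$
\sup_t|\hat F(t)-F(t)|\le1/n+\delta+3(R-1).
$$
Finally, $\mathbb ER\le(4n)^{1/q}\le1+C\epsilon$. ∎

## C Detailed Proofs of Theorem 3 and Proposition 4

For parts (i) to (iii) we draw a random program with a fixed tree, and bound the average squared error from below. Some realisation then has at least this error.

### C.1 Hiding information in two monotone gates

A *gadget* acts on an input $x$ in a finite interval of integers, whose elements we call sites. Draw, independently and uniformly, a position $J\in\{1,\dots,w\}$ and, for each site, a $w$-bit integer $z_x$ and a bit $\sigma_x$. Put $z_x^0=z_x$ and $z_x^1=2^w-1-z_x$. Let $b_x$ be the $J$-th most significant bit of $z_x$.

- The *encoder* takes $x$ and a new fair coin $u\in\{0,1\}$, and returns $2^w(2x+u)+z_x^u$.
- The *decoder* maps $y\in[2^{w+1}x,\,2^{w+1}(x+1))$ to $x+\mathbf 1\{y\ge2^w(2x+\sigma_x)+t_x\}$. Here the $w$-bit integer $t_x$ consists of the first $J-1$ bits of $z_x^{\sigma_x}$, then a one, then zeros.

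Both gates are nondecreasing. The decoder depends only on $J$, $\sigma$ and the prefixes of length $J-1$. Its indicator equals $b_x\oplus\sigma_x$ if $u=\sigma_x$, and $1-\sigma_x$ otherwise. So the gadget sends $x$ to $x+1$ with probability
$$
q(x)=\tfrac12+\tfrac12(-1)^{\sigma_x}b_x ,
$$
and leaves it unchanged otherwise. The $q(x)$ are i.i.d., with $\mathbb Eq=1/2$ and $\mathbb E\,q(1-q)=1/8$.

Consider a program with $K$ independent gadgets, each numbered after those beneath it. The other labels and the threshold are independent of the gadgets; call them *auxiliary data*. Let $A=\varphi\cdot\Pr(Z\in E)$, where the bounded factor $\varphi$ and the set $E$ are determined by the auxiliary data.

Let $\mathcal F_t$ be generated by the seed, the auxiliary data and the first $t$ gadgets. The output law is affine in each gadget's vector $q_t$. Hence $A_t=\mathbb E[A\mid\mathcal F_t]$ satisfies
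$$
A_t-A_{t-1}=\sum_xc_t(x)\big(q_t(x)-\tfrac12\big)
$$
with $\mathcal F_{t-1}$-measurable coefficients. Let $\mathcal B_t\subset\mathcal F_{t-1}$ be generated by the seed and the labels strictly beneath encoder $t$. The law $p_t$ of the input to gadget $t$ is $\mathcal B_t$-measurable.

**Lemma 8.** *Suppose that for each $t$, with probability at least $1/2$, at least $3n$ sites satisfy $\mathbb E[c_t(x)^2\mid\mathcal B_t]\ge\lambda$. Then every estimate $\hat A$ computed from the root string, the seed and the auxiliary data has $\mathbb E(\hat A-A)^2\ge Kn\lambda/32$.*

*Proof.* Assume $\hat A$ is square integrable. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$, the string at encoder $t$, and the $J$, $\sigma$ and prefixes of gadget $t$. The variables $N_t=A_t-\mathbb E[A_t\mid\mathcal G_t]$ are orthogonal, and $\mathbb E[AN_t]=\mathbb EN_t^2$. The estimate is a function of $\mathcal G_t$-measurable data and of the later gadgets, which are independent of $\mathcal F_t$. So $\mathbb E[\hat AN_t]=0$, and Bessel's inequality gives
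$$
\mathbb E(\hat A-A)^2\ge\sum_t\mathbb EN_t^2 .
$$

Fix $t$, and let $\pi_x=\Pr(b_x=1\mid\mathcal G_t)$. The encoder's string is a function of $z$ and of $\mathcal B_t$-measurable data. Therefore $\pi_x$ depends only on those data, the string, $J$ and the prefixes. We have $N_t=\frac12\sum_xc_t(x)(-1)^{\sigma_x}(b_x-\pi_x)$. Averaging over $\sigma$ removes the cross terms, and conditional independence given $\mathcal B_t$ yields
$$
\mathbb EN_t^2=\frac1{16}\,\mathbb E\sum_x\mathbb E[c_t(x)^2\mid\mathcal B_t]\;v_x,\qquad v_x=\mathbb E[4\pi_x(1-\pi_x)\mid\mathcal B_t]\in[0,1].
$$

Condition on $\mathcal B_t$. The string has $nw$ bits. By the chain rule over the $w$ positions, its mutual information with $(b_x)_x$, given $J$ and the prefixes, is at most $n$ bits. Subadditivity of entropy and Pinsker's inequality then give
$$
\sum_x(1-v_x)=\sum_x\mathbb E[(2\pi_x-1)^2\mid\mathcal B_t]\le2n\log2\le2n .
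$$
So the $v_x$ sum to at least $n$ over any $3n$ sites, and $\mathbb EN_t^2\ge n\lambda/32$. ∎

### C.2 Proof of Theorem 3(i)

**Step 1: The scales.** Fix integers $B,h\ge1$. Put $K=B+\dots+B^h$, $R_j=2K\,3^{(B+1)j}$ and $R=R_h$. Assume $R\le n/L$. Starting from the empty sequence $\mathcal S_0$, define
$$
\mathcal S_j=\big(3R_{j-1},\ \mathcal S_{j-1},\ 3^2R_{j-1},\ \mathcal S_{j-1},\ \dots,\ 3^BR_{j-1},\ \mathcal S_{j-1}\big).
$$
By induction, the entries of $\mathcal S_j$ sum to at most $R_j$, and each displayed entry $3^iR_{j-1}$ is at least the sum of all entries before it. Write $\mathcal S_h=(a_K,\dots,a_1)$. Every $a_t$ is at least $2K$.

**Step 2: The program.** Let $M=16n$, $s=4M/L$ and $\theta=e^{-1/s}$. Start from the input $X_0=\min(Y,4M)$, where $\Pr(Y=x)=(1-\theta)\theta^x$ for integers $x\ge0$. For each $t$, partition $\mathbb Z$ into blocks of length $a_t$, with an independent uniform offset.

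Stage $t$ applies a gadget and then redraws the value uniformly within its block. The redrawing is one monotone gate: it adds a new uniform input on $\{0,\dots,a_t-1\}$ to the left end of the block. The program has depth $3K+1$.

Choose $\tau$ uniformly from $\{M+1,\dots,2M\}$. Stage $t$ moves a value by at most $a_t$, so $|Z-X_0|\le R\le\min(n,s)$. Hence
$$
e^{-L}\le\Pr(Z>\tau)\le e\,\theta^\tau .
$$
It therefore suffices to bound the absolute error in $A=\theta^{-\tau}\Pr(Z>\tau)$.

A gadget keeps the mass of all but the last site of a block inside that block. Thus $p_{t+1}(x)\ge(1-1/a_t)\min_{|y-x|<a_t}p_t(y)$, and
$$
p_t(x)\ge\tfrac12(1-\theta)\,\theta^{x+R}\qquad(M<x\le2M).\tag{4}
$$

**Step 3: The coefficients.** Fix the offsets and $\tau$. Let $g_t(x)$ be the probability of $Z>\tau$ when gadget $t$ outputs $x$ and each later gadget is replaced by the addition of a fair coin. Put $d_t(x)=g_t(x+1)-g_t(x)$. Then $d_t$ is a probability vector on $\mathbb Z$, and $c_t(x)=\theta^{-\tau}p_t(x)d_t(x)$.

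The vectors $d_K,\dots,d_1$ arise from the point mass at $\tau$ by successive linear maps. The map for stage $t$ moves mass by at most $a_t$, and places it on right ends of the blocks of that stage.

We claim that the maps for any initial segment of $\mathcal S_j$ spread a point mass over at most $5^j$ sites. Just after a displayed entry $a=3^iR_{j-1}$, the mass lies within $2a$ of its starting point and on a lattice of spacing $a$. So it occupies at most five sites. Each of these spreads over at most $5^{j-1}$ sites during the following copy of $\mathcal S_{j-1}$, which proves the claim by induction.

Consequently $\sum_xd_t(x)^2\ge5^{-h}$, and $d_t$ is supported within $R$ of $\tau$. The vector $d_t$ is independent of $\mathcal B_t$. Since the offsets are uniform, the law of $d_t(\tau+\cdot)$ does not depend on $\tau$. Hence $\mathbb E\,d_t(x)^2\ge5^{-h}/M$ for $M+R<x\le2M-R$. There are at least $14n$ such sites, and at each of them (4) gives
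$$
\mathbb E[c_t(x)^2\mid\mathcal B_t]\ge\frac{c\,5^{-h}}{s^2M}.
$$
By Lemma 8, the mean squared relative error is at least $c\,K5^{-h}L^2/n^2$.

**Step 4: The parameters.** For the first assertion take $h=1$ and $B=\lfloor(D-1)/3\rfloor$. Then $R\le2^{D+1}$, as required.

For the second, assume $\epsilon<1/2$ and fix $B$ with $B^{2\epsilon}\ge5$. Take the largest $h$ with $6B^h+1\le D$. Then $K5^{-h}\ge c_\epsilon D^{1-2\epsilon}$ and $R\le D^{B+2}$, so $\alpha=B+2$ works. If there is no such $h\ge1$, then $D$ is bounded in terms of $\epsilon$, and the program with one stage suffices. ∎

### C.3 Proof of Theorem 3(ii)

Let $M=96n$ and $K=\min(\lfloor(D-1)/2\rfloor,n^2)$. Pass a uniform input on $\{1,\dots,M\}$ through $K$ gadgets in series. Choose $\tau$ uniformly among the integers within $5M$ of $K/2$, and let $A=\Pr(Z>\tau)$. Then $c_t(x)=p_t(x)\beta(\tau-x)$, where $\beta$ is the mass function of $\mathrm{Bin}(K-t,1/2)$.

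By Chebyshev's inequality, $\beta$ has mass at least $3/4$ within $\sqrt K$ of its mean. The sum of its squares there is thus at least $1/(6\sqrt K)$. For $x$ in $W_t=\{x:|x-t/2|\le4M\}$, it follows that
$$
\mathbb E[c_t(x)^2\mid\mathcal B_t]\ge\frac{p_t(x)^2}{66M\sqrt K}.
$$

Next we show that $p_t$ is spread out. Run two independent inputs, with independent coins, through the same gadgets. Averaged over the gadgets, their difference is a Markov chain. It steps by $\pm1$ with probability $1/4$ each away from zero, and with probability $1/8$ each at zero. The measure with weight $2$ at zero and $1$ elsewhere is reversible for this chain, and the initial law is at most $1/M$ times that measure. Hence $\mathbb E\sum_xp_t(x)^2\le2/M$. Chebyshev's inequality also gives $\mathbb E\,p_t(W_t^c)\le1/16$.

By Markov's inequality, with probability at least $1/2$ we have both $\sum_xp_t(x)^2\le8/M$ and $p_t(W_t^c)\le1/4$. As $|W_t|\le9M$, the sites of $W_t$ with $p_t(x)\ge1/(36M)$ then carry mass at least $1/2$. By Cauchy–Schwarz there are at least $M/32=3n$ of them. Lemma 8 with $\lambda=c/(M^3\sqrt K)$ gives a mean squared error of at least $c\sqrt K/n^2$. ∎

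### C.4 Proof of Theorem 3(iii)

Let $M=3n+1$ and $K=\min(\lfloor T/6\rfloor,n)$. For each $t\le K$, pass a separate uniform input on $\{1,\dots,M\}$ through a gadget, and then through the monotone gate $x\mapsto\operatorname{sign}(x-i_t)$. The $i_t$ are independent and uniform on $\{2,\dots,M\}$. Multiply the $K$ results along a balanced tree. This program has $6K-1$ nodes, and
$$
A:=\Pr(Z\ne0)=\prod_{t=1}^K\Big(1-\frac{q_t(i_t-1)+1-q_t(i_t)}M\Big).
$$
Thus $c_t(i_t)\ge M^{-1}(1-2/M)^{K}\ge1/(3M)$. Lemma 8 applies with $\lambda=1/(27nM^2)$, and gives a mean squared error of at least $cK/n^2$. Since $A=\Pr(Z>0)+1-\Pr(Z>-1)$, one of these two thresholds has the required error. ∎

To see that the bound is sharp, use $n$ equal strata, and reduce the full product expansion at every binary gate. Performing the reductions one at a time makes the output tail probability a martingale. With all other subtrees fixed, the output is a monotone function of the value at a given node, in one direction or the other. So the function integrated at that node is an average of monotone indicators, and has total variation at most $1$. Each reduction therefore adds variance at most $1/(4n^2)$, for a total error of at most $\sqrt T/(2n)$. Monte Carlo has error at most $1/(2\sqrt n)$.

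### C.5 Proof of Theorem 3(iv)

Take $K=16(n+1)^2$ inputs, follow each by a threshold gate, and add the results along a balanced tree. For $z\in\{0,\dots,2^w-1\}^{n+1}$, consider the uniform law on $\{2^wi+z_i:0\le i\le n\}$. There are more such laws than strings, so at each input two of them receive the same string. Their tail probabilities differ by $1/(n+1)$ at some threshold, which we use in the gate above that input.

Choose the law with the smaller tail at every input, or the law with the larger tail at every input. The two programs produce identical strings. Their outputs have standard deviations at most $2(n+1)$, and means that differ by $16(n+1)$. At the midpoint of the means, Chebyshev's inequality shows that one tail probability is at most $1/16$ and the other at least $15/16$. ∎

### C.6 Proof of Proposition 4

Let $X,Y$ be uniform on $\{1,\dots,M\}$, with $M=\lceil\sqrt{2N}\rceil$. Let $f(x,y)=x+y+\xi_{xy}$, where the $\xi_{xy}$ are independent fair bits. This gate is always monotone. For integer $\tau$,
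$$
\Pr\big(f(X,Y)>\tau\big)=\Pr(X+Y>\tau)+M^{-2}\sum_{x+y=\tau}\xi_{xy}.
$$
Given the algorithm's observations, at least $M^2/2$ of the bits remain independent and fair. The mean squared errors at the $2M-1$ thresholds $\tau=2,\dots,2M$ therefore sum to at least $1/(8M^2)$. One of them is at least $1/(16M^3)\ge cN^{-3/2}$. ∎
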